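# Prescribing Lifetimes along Fokker–Planck Characteristics: Existence, Uniqueness on the Line, and Non-Uniqueness in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fokker–Planck transformation replaces a diffusion by the characteristics of a score-corrected velocity field. A recent proposal also replaces the stopping rule by a *time assignment*, which prescribes the lifetime of each characteristic from its starting point. We ask whether an assignment defines a stopping rule, for Lipschitz drift, nondegenerate state-independent noise, a finite horizon, and an initial density with finite mean. In every dimension, every measurable or randomized assignment is realized by a measure on characteristics. The resulting joint laws of time and position are exactly those of the randomized stopping times of the diffusion. On the line this correspondence is a homeomorphism, and quasi-concave assignments correspond exactly to exits from moving intervals. In every dimension $n\ge2$ uniqueness fails. For Brownian motion with a smooth positive initial density having bounded derivatives, we construct two compact barriers with different stopping laws and the same countably-valued assignment. Uniqueness among flows holds in all dimensions if the lifetimes have a bounded hazard rate, the drift is bounded with all its spatial derivatives, and the initial score is bounded.

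## 1. Introduction

A stopping rule for a diffusion reacts to the noise. When the objective involves only the law of the stopped process, as in distribution steering, one may hope for a description with no noise in it. Selim, Ganguly, Pakniyat and Tsiotras [SGPT26] proposed such a description. For drift $b$ and covariance $2a_t$, they move each initial state along the characteristic

$$\dot Z_t=b(t,Z_t)-a_t\nabla\log\rho(t,Z_t)\tag{1}$$

and stop it at a prescribed time $\tau_m(Z_0)$. The time assignment $\tau_m$ then replaces the stopping boundary as the decision variable.

This prescription is circular, because $\rho$ is the density of the characteristics that are still alive. The velocity depends on where the others were stopped, and those places depend on the velocity. In [SGPT26], attention is restricted to assignments for which a smooth absorbing problem is well posed, and that class is left uncharacterized. The exchange of boundaries for assignments therefore rests on two questions. *Does every assignment come from a stopping rule? Does it determine that rule?* We answer the first positively, allowing measures on characteristics and randomized rules. For measurable assignments, the answer to the second depends on the dimension.

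**On existing literature:** Without stopping, (1) is the probability flow equation of [SS+21], and the corresponding transport maps were studied in [KM12]. Cont [Con26a, Con26b] treats its well-posedness at low regularity and with reflection. Decompositions of a *given* density evolution into curves are available with and without loss of mass [Smi94, AC14, AS26], and Rost [Ros71] characterized stopping distributions by positivity of a potential. Theorem 4.1(b) is a variant of these facts. In our other results the density and its sink are both unknown.

On the line, monotone assignments correspond to the inverse first-passage problem, which asks for a boundary whose hitting time has a given law [Anu81, CCCS11, EJ16]. The closest further result is due to Atar [Ata20]. He proved well-posedness for the heat equation with mass removed at unit rate at one continuously varying quantile. Theorem 4.4 allows arbitrary removal patterns and parametrizes all stopping laws. We know of no earlier uniqueness or non-uniqueness result for prescribed lifetimes in higher dimensions.

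### Contributions

**(C-a) Existence and equivalence.** In every dimension, each randomized assignment is realized by a measure on solutions of (1). The stopping laws so obtained are exactly those of the diffusion (Theorem 4.1).

**(C-b) A complete parametrization on the line.** For $n=1$, randomized assignments and stopping laws are homeomorphic. Exits from moving intervals correspond exactly to quasi-concave assignments (Theorem 4.4).

**(C-c) Well-posedness for bounded hazard rates.** Such lifetimes determine a unique flow in every dimension, for a drift bounded with all its spatial derivatives and a bounded initial score (Theorem 4.5).

**(C-d) Two barriers with one assignment.** For Brownian motion in dimension $n\ge2$, with a smooth positive initial density having bounded derivatives, two compact barriers can have different stopping laws and the same countably-valued assignment (Theorem 4.6).

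**Summary of assumptions:** Assumption 2.1 holds throughout. The additional hypotheses in (C-c) and (C-d) concern only those results. No regularity of a free boundary is assumed.

Section 2 lists the results we quote, §3 formulates the problem, and §4 contains the theorems. The construction for (C-d) is in Appendix B.

## 2. Some preliminaries and background

### Notation

We write $B_r$ for the open ball of radius $r$ about $0$ and $|E|$ for Lebesgue measure. Spaces of measures carry the weak topology. For $h$ of integral zero, $\|h\|_*=\sup\{\int\psi h:\operatorname{Lip}\psi\le1\}$. Constants $c,C$ may change from line to line. Recall that $\nabla\rho=0$ a.e. on $\{\rho=0\}$ when $\rho\in W^{1,1}$.

### 2.1. Background Theory

Fix $T>0$ and consider

$$dx_t=b(t,x_t)\,dt+\sigma_t\,dw_t,\qquad x_0\sim\mu_0,\qquad a_t=\tfrac12\sigma_t\sigma_t^\top.\tag{2}$$

In a control problem, $b$ is the closed-loop drift.

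**Assumption 2.1.** The drift is Borel and Lipschitz in $x$ uniformly in $t$, and $b(\cdot,0)$ is bounded. The matrix $\sigma_t$ is continuous and invertible on $[0,T]$. The law $\mu_0$ has a density $\rho_0$ and a finite first moment.

We use three known results.

**(F-a)** The transition density $p(s,x;t,y)$ of (2) satisfies two-sided Gaussian bounds, and $\nabla_yp$ satisfies a Gaussian upper bound, all centred on the flow of $b$ [MPZ21, Theorem 1.2]. In particular,

$$p\le C(t-s)^{-n/2},\qquad \|\nabla_yp(s,x;t,\cdot)\|_1\le C(t-s)^{-1/2}.\tag{3}$$

**(F-b)** Let $\rho\ge0$ be a weakly continuous solution of $\partial_t\rho+\nabla\cdot(\rho v)=0$ with finite mass and $\iint\rho|v|<\infty$. Then $\rho$ is the family of marginals of a measure on integral curves of $v$ [AC14, Theorem 3.4].

**(F-c)** A *randomized stopping time* is a stopping time $\tau\le T$ of the filtration generated by $x_0$, $w$ and an independent uniform variable. Its *stopping law* is the law of $(\tau,x_\tau)$. The set $\mathcal S$ of stopping laws is compact [BC77].

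## 3. The central problem

### 3.1. Problem Formulation

**Definition 3.1.** A *clock*, or randomized assignment, is a probability measure $\pi$ on $\mathbb R^n\times[0,T]$ with first marginal $\mu_0$. A *time assignment* is a Borel map $\tau_m:\mathbb R^n\to[0,T]$, identified with the clock carried by its graph.

**Definition 3.2.** A *realization* is a random pair $(Z,\zeta)$, where $\zeta\in[0,T]$ and $Z$ is an absolutely continuous path, constant after $\zeta$, with $Z_0\sim\mu_0$. We require that, for some $\rho\in L^1(0,T;W^{1,1}(\mathbb R^n))$:

- $\mathbb P(Z_t\in dx,\ \zeta\ge t)=\rho(t,x)\,dx$ for a.e. $t$;
- almost surely, (1) holds for a.e. $t<\zeta$.

Its clock is the law of $(Z_0,\zeta)$, and its stopping law $\nu$ is the law of $(\zeta,Z_\zeta)$. It is a *flow* if, for each $t$, $Z_t$ is a.s. a Borel function of $Z_0$ on $\{\zeta\ge t\}$. Realizations with the same law are identified.

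> **Problem (P):** Given a clock, decide whether it has a realization, whether the realization is unique, and whether its stopping law belongs to $\mathcal S$.

### 3.2. Sub-probability Measures

For a probability measure $\nu$ on $[0,T]\times\mathbb R^n$, put

$$\rho^\nu(t,y)=\rho^0(t,y)-\int_{\{s<t\}}p(s,x;t,y)\,\nu(ds,dx),\tag{4}$$

where $\rho^0(t)$ is the density of the unstopped diffusion. If $\nu\in\mathcal S$, the strong Markov property shows that $\rho^\nu(t)$ is the density of $x_t$ on $\{\tau\ge t\}$.

**Lemma 3.3.** (a) *The map $\nu\mapsto\rho^\nu$ is bounded and continuous into $L^1(0,T;W^{1,1})$.*

(b) *For every realization and every $t$, the density of $Z_t$ on $\{\zeta\ge t\}$ is $\rho^\nu(t)$. Moreover, $\mathbb E\sup_t|Z_t|\le C$ uniformly over realizations.*

*Proof.* (a) Let $(s_k,x_k)\to(s,x)$ and $s<r<t$. The densities $p(s_k,x_k;r,\cdot)$ converge weakly and are bounded in $W^{1,1}$, so they converge in $L^1$. By the Chapman–Kolmogorov identity and (3), $p(s_k,x_k;t,\cdot)$ converges in $W^{1,1}$. The bound (3) also gives uniform integrability in $t$. Hence $(s,x)\mapsto 1_{\{t>s\}}p(s,x;t,y)$ is bounded and continuous with values in $L^1(0,T;W^{1,1})$. Integrals of such a function against weakly convergent probability measures converge in norm.

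(b) Gronwall's inequality gives $\mathbb E\sup|Z|\le C(1+\iint|\nabla\rho|)$. Let $b^\varepsilon$ be a spatial mollification of $b$. Let $\psi$ solve

$$\partial_s\psi+b^\varepsilon\cdot\nabla\psi+\operatorname{tr}(a\nabla^2\psi)=0,\qquad\psi(t)=\phi\in C_c^\infty.$$

Its gradient is bounded uniformly in $\varepsilon$. The chain rule and an integration by parts yield

$$\mathbb E\,\psi(t\wedge\zeta,Z_{t\wedge\zeta})-\mathbb E\,\psi(0,Z_0)=\int_0^t\!\!\int(b-b^\varepsilon)\cdot\nabla\psi\,\rho\longrightarrow0.$$

Since $\psi(s,x)\to\int p(s,x;t,y)\phi(y)\,dy$ boundedly, this identifies the density as (4). The uniform moment bound now follows from (a). ∎

Thus, for stopping times and realizations alike, the distribution of the states that survive strictly beyond $t$ is

$$\mu^a_t=\rho^\nu(t,x)\,dx-\nu(\{t\}\times dx).\tag{5}$$

**Lemma 3.4.** *The laws of realizations form a compact set of measures on $C([0,T];\mathbb R^n)\times[0,T]$.*

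*Proof.* Take realizations $(Z^k,\zeta^k)$. By Lemma 3.3, along a subsequence $\nu_k\to\nu$ and $\rho_k\to\rho=\rho^\nu$ in $L^1(0,T;W^{1,1})$. Given $\varepsilon>0$, choose a continuous compactly supported field $g$ with $\iint|g\rho+a\nabla\rho|\le\varepsilon$. Then

$$\mathbb E\sup_t\Big|Z^k_t-Z^k_0-\int_0^{t\wedge\zeta^k}(b+g)(s,Z^k_s)\,ds\Big|\le\iint|g\rho_k+a\nabla\rho_k|\le\varepsilon+o(1).\tag{6}$$

The Lipschitz constant of the integral term is bounded in mean, so (6) implies tightness.

Let $(Z,\zeta)$ be a limit. Passing to the limit in $\mathbb E\int_0^{\zeta^k}\psi(t,Z_t^k)\,dt$, for bounded continuous $\psi$, shows that its alive density is $\rho$. The functional in (6) is continuous, so its expectation in the limit is at most $\varepsilon$. Replacing $g$ by $-a\nabla\log\rho$ adds at most another $\varepsilon$. Letting $\varepsilon\to0$ proves (1). ∎

**The grid construction.** Suppose stopping is allowed only at times $0=t_0<\dots<t_k=T$, and the survivors of time $t_i$ have been selected. Propagate their distribution over $[t_i,t_{i+1}]$ by $p$. By (3), the resulting density and the velocity in (1) satisfy (F-b). Disintegrate the measure on curves with respect to the starting point, and continue each survivor with fresh randomness. Whatever selections are made, the result is a realization.

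## 4. Main results

### 4.1. Existence and Equivalence

**Theorem 4.1.** *Under Assumption 2.1, in every dimension:*

(a) *every clock has a realization;*

(b) *the stopping laws of realizations are exactly the elements of $\mathcal S$.*

*Proof.* (a) Sample $(Z_0,\zeta)$ from the clock, round $\zeta$ up to a grid, and apply the grid construction. As the mesh tends to zero, Lemma 3.4 provides a limiting realization with the given clock.

(b) Suppose $\nu$ comes from either a stopping time or a realization, and fix a grid. Let $m_i$ be $\mu^a_{t_{i-1}}$ propagated by $p$ to time $t_i$, with $m_0=\mu_0$. By (4) and (5), $m_i-\mu^a_{t_i}$ is obtained by running the diffusion from $\nu|_{(t_{i-1},t_i]}$ until $t_i$. For $i=0$ it is $\nu(\{0\}\times\cdot)$. In particular it is nonnegative.

Let a state at $x$ survive time $t_i$ with probability $(d\mu^a_{t_i}/dm_i)(x)$. Applied to (2), this rule is a randomized stopping time. Applied in the grid construction, it gives a realization. Both have the stopping law $\sum_i\delta_{t_i}\otimes(m_i-\mu^a_{t_i})$, which tends to $\nu$ as the mesh vanishes. Both sets of stopping laws are closed, by (F-c) and Lemma 3.4, so $\nu$ belongs to each. ∎

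**Remark 4.2.** By (4), expected running costs, terminal costs and terminal distributional constraints depend only on $\nu$. Hence, for each feedback whose closed-loop drift satisfies Assumption 2.1, optimizing over realizations is equivalent to optimizing over randomized stopping times. For a cost to be a function of the *clock*, one also needs uniqueness.

### 4.2. The Bijection on the Line

We first show that characteristics keep their order, however rough the stopping law is.

**Lemma 4.3.** *Let $n=1$, and let $(Z,\zeta)$, $(Z',\zeta')$ be independent copies of a realization. Fix $t$ and put $\vartheta=t\wedge\zeta\wedge\zeta'$. Then $\operatorname{sgn}(Z_\vartheta-Z'_\vartheta)=\operatorname{sgn}(Z_0-Z'_0)$ a.s.*

*Proof.* Put $J=b\rho-a\,\partial_x\rho\in L^1$. A subscript $\varepsilon$ denotes spatial convolution with an even mollifier, and $\mathbb E'$ integrates over the second copy. For $0<s<t$, on $\{\zeta>s\}$,

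$$\mathbb E'\big[\operatorname{sgn}_\varepsilon(Z_\vartheta-Z'_\vartheta)-\operatorname{sgn}_\varepsilon(Z_s-Z'_s);\ \zeta'>s\big]=2\int_s^{t\wedge\zeta}\Big(\rho_\varepsilon\frac J\rho-J_\varepsilon\Big)(r,Z_r)\,dr.$$

The mean absolute value of the right side is at most $2\int_s^T\!\int|\rho_\varepsilon J-\rho J_\varepsilon|$. This tends to zero, because $\rho\le\rho^0$ is bounded after time $s$. Therefore

$$Q=1_{\{\zeta\wedge\zeta'>s\}}\big(\operatorname{sgn}(Z_s-Z'_s)-\operatorname{sgn}(Z_\vartheta-Z'_\vartheta)\big)$$

has conditional mean zero given either copy, and so $\mathbb E[Q(Z_s-Z_s')]=0$. The integrand is nonnegative, and $Z_s\ne Z'_s$ a.s. on $\{\zeta\wedge\zeta'>s\}$. Thus $Q=0$ a.s. Let $s\downarrow0$ along a sequence and use $Z_0\ne Z_0'$. ∎

A *moving interval* is a relatively open set $\mathcal D\subset[0,T)\times\mathbb R$ whose time slices are intervals, possibly empty or unbounded. Its *exit law* is the stopping law of $\tau_{\mathcal D}=\inf\{t:(t,x_t)\notin\mathcal D\}$. An assignment is *quasi-concave* if every set $\{\tau_m>t\}$ is an interval.

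**Theorem 4.4.** *Let $n=1$ and let Assumption 2.1 hold.*

(a) *Every clock has exactly one realization, and it is a flow.*

(b) *The resulting map $\pi\mapsto\nu$ is a homeomorphism from the set of clocks onto $\mathcal S$.*

(c) *The law $\nu$ is the exit law of a moving interval if and only if $\pi$ is given by a quasi-concave time assignment.*

*Proof.* (a) Let $F_t(x)=\int_{-\infty}^x\rho^\nu(t)$ and $U_t(x)=\pi((-\infty,x]\times[t,T])$. Lemma 4.3 gives

$$F_t(Z_t)=U_t(Z_0)\quad\text{a.s. on }\{\zeta\ge t\}.\tag{7}$$

An atomless measure gives no mass to the closed intervals on which its distribution function is constant. Hence (7) expresses each of $Z_t,Z_0$ as a function of the other. The realization is therefore a flow, and by continuity its whole path is a function of $(Z_0,\zeta)$.

Two realizations $Z,\tilde Z$ of $\pi$ can thus be built from the same $(Z_0,\zeta)$. Put $H=\tilde F_t-F_t$. On $\{\zeta\ge t\}$, (7) gives

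$$H(Z_t)=\tilde F_t(Z_t)-\tilde F_t(\tilde Z_t),\qquad H(\tilde Z_t)=F_t(Z_t)-F_t(\tilde Z_t).$$

So the events $\{Z_t>\tilde Z_t\}$, $\{H(Z_t)>0\}$ and $\{H(\tilde Z_t)>0\}$ coincide there a.s. For a.e. $t$, equation (1) now yields

$$\frac d{dt}\mathbb E(Z_t-\tilde Z_t)_+\le \operatorname{Lip}(b)\,\mathbb E(Z_t-\tilde Z_t)_++a_t\int_{\{H>0\}}H''\,dx.$$

Here $H'\in W^{1,1}$. On each component $(x_1,x_2)$ of $\{H>0\}$ we have $H'(x_1)\ge0\ge H'(x_2)$, with $H'(\pm\infty)=0$. The last integral is therefore nonpositive. Gronwall's inequality and symmetry give $Z=\tilde Z$.

(b) Two realizations with the same $\nu$ have the same density, so their equal mixture is again a realization. Applying (7) to the mixture gives one function $g_t$ such that $Z_0=g_t(Z_t)$ on $\{\zeta\ge t\}$ under both. For both, $\pi(\cdot\times[t,T])$ is then the image of $\rho^\nu(t)\,dx$ under $g_t$, so their clocks agree.

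By (a) and Theorem 4.1, the maps sending a realization to its clock and to its stopping law are both bijections. They are continuous and their domain is compact, so both are homeomorphisms.

(c) Let $\zeta=\tau_m(Z_0)$ with $\tau_m$ quasi-concave. Let $l_t$ and $r_t$ be the infimum and supremum of $\operatorname{supp}\mu^a_t$, in the extended reals. Let $\bar l$ be the upper semicontinuous envelope of $l$, let $\underline r$ be the lower semicontinuous envelope of $r$, and put $\mathcal D=\{\bar l_t<x<\underline r_t\}$.

The interval $\{\tau_m>\zeta\}$ lies on one side of $Z_0$. By Lemma 4.3 with $t=T$, the measure $\mu^a_\zeta$ lies on one side of $Z_\zeta$ a.s. Hence $\nu(\mathcal D)=0$. A randomized stopping time $\tau$ with law $\nu$, which exists by Theorem 4.1, thus satisfies $\tau\ge\tau_{\mathcal D}$.

For each $t$, (5) gives $l_t\le x_t\le r_t$ a.s. on $\{\tau>t\}$. Apply this on a countable set of times over which the graph of $(l,r)$ is dense in its whole graph. Continuity of the path then gives, a.s., $\bar l_t\le x_t\le\underline r_t$ for all $t<\tau$.

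On $\{\tau_{\mathcal D}<\tau\}$, the path therefore touches one of the two boundaries without crossing it on some interval $[0,q]$ with $q$ rational. For a fixed noise path, solutions of (2) are strictly increasing in $x_0$. So for each $q$ and each boundary, this happens for at most one $x_0$. Since $\mu_0$ is atomless, $\tau=\tau_{\mathcal D}$ a.s. Similar arguments are used in [CCCS11, EJ16].

Conversely, let $\nu$ be the exit law of a moving interval $\mathcal D$. Then $\nu(\mathcal D)=0$, while $\mu_t^a$ is carried by the slice of $\mathcal D$ at time $t$. So $\mu^a_\zeta$ lies on one side of $Z_\zeta$. Let $I_t$ be the interior of the convex hull of $\operatorname{supp}\pi(\cdot\times(t,T])$. Lemma 4.3 gives $Z_0\notin I_\zeta$ a.s. The intervals $I_t$ decrease, so $\{\zeta>t\}=\{Z_0\in I_t\}$ a.s. for each $t$. Thus $\zeta=\sup\{t\in\mathbb Q\cap[0,T]:Z_0\in I_t\}$, with $\sup\emptyset=0$. This is a quasi-concave function of $Z_0$. ∎

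### 4.3. Bounded Hazard Rates

The next proof adapts the Osgood argument of Yudovich [Yud63] and its Lagrangian form in [Loe06].

**Theorem 4.5.** *Let $n\ge1$. In addition to Assumption 2.1, suppose that $b$ is continuous, smooth in $x$, and bounded together with each spatial derivative. Suppose that $\rho_0$ is positive and $C^1$, with $\nabla\log\rho_0$ bounded. Let the clock be given by*

$$\mathbb P(\zeta\ge t\mid Z_0)=\exp\Big(-\int_0^th(s,Z_0)\,ds\Big),\qquad t\le T,$$

*with $h$ Borel and $0\le h\le\bar h<\infty$. Then exactly one realization of this clock is a flow. Its stopping law is obtained by killing the diffusion at some rate $k(t,x)\le\bar h$ and stopping the survivors at $T$.*

*Proof.* Put $\omega(r)=r\log(e+1/r)$. This function is increasing and concave, and $\int_0^T\min(u^{-1/2},r/u)\,du\le C\omega(r)$. Under the present hypotheses [Fri64, Chapter 9],

$$|\nabla_x^i\nabla_y^jp|\le C(t-s)^{-(n+i+j)/2}e^{-c|x-y|^2/(t-s)},\qquad i+j\le2.\tag{8}$$

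*Regularity.* Suppose a realization satisfies $\nu=k\rho\,dt\,dx$ on $[0,T)$, with $0\le k\le\bar h$. Then (4) is a linear Volterra equation, whose unique solution is the density of the diffusion killed at rate $k$. So $e^{-\bar hT}\rho^0\le\rho\le\rho^0$. Since $\rho_0(x)\le e^{C|x-y|}\rho_0(y)$, the Gaussian bounds give $c\rho_0\le\rho^0\le C\rho_0$.

The derivative $\partial_i\rho^0$ solves the Fokker–Planck equation with source $-\nabla\cdot(\rho^0\partial_ib)=O(t^{-1/2}\rho_0)$. Hence $|\nabla\rho^0|+\sqrt t\,|\nabla^2\rho^0|\le C\rho_0$. By (8), the gradient of the integral in (4) is $O(\rho_0)$, and its increments over distances $r\le1$ are $O(\rho_0\,\omega(r))$. Consequently

$$|\nabla\log\rho|\le C,\qquad|\nabla\log\rho(t,x)-\nabla\log\rho(t,y)|\le Ct^{-1/2}\omega(|x-y|).\tag{9}$$

*Existence.* In the proof of Theorem 4.1(a), the paths are continued with randomness independent of $(Z_0,\zeta)$. The density stopped at a grid time $t_i<T$ is thus at most $\bar h(t_i-t_{i-1})$ times the alive density. The limit therefore satisfies $\nu\le\bar h\rho\,dt\,dx$ on $[0,T)$. By (9) and Osgood's criterion, (1) has unique solutions, so the limit is a flow.

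*Uniqueness.* Build two flows $Z,\tilde Z$ from the same $(Z_0,\zeta)$. Their paths are continuous and adapted to the filtration generated by $Z_0$ and $1_{\{\zeta\le t\}}$. In that filtration, $\zeta$ has intensity $h(t,Z_0)$ before $T$. So both stopping laws have the form considered above, (9) holds, and

$$\xi(t):=\rho(t)-\tilde\rho(t)=\int_0^t\mathbb E\big[\big(p(s,\tilde Z_s;t,\cdot)-p(s,Z_s;t,\cdot)\big)h(s,Z_0);\ \zeta\ge s\big]\,ds.$$

Let $d(t)=\mathbb E\sup_{s\le t}|Z_s-\tilde Z_s|$. By (8), $\|\xi(t)\|_{W^{1,1}}\le C\omega(d(t))$. Also,

$$\tilde\rho\,(\nabla\log\rho-\nabla\log\tilde\rho)=\nabla\xi-\xi\nabla\log\rho.$$

Together with (9) and Jensen's inequality, this gives $d(t)\le C\int_0^ts^{-1/2}\omega(d(s))\,ds$. Osgood's lemma yields $d=0$. ∎

### 4.4. Two Barriers with the Same Time Assignment

**Theorem 4.6.** *Let $n\ge2$, $b=0$ and $\sigma=\sqrt2I$. Let $\rho_0$ be smooth and positive, with bounded derivatives of all orders and finite first moment. There are compact sets $K^X,K^Y\subset[0,T)\times\mathbb R^n$, a time assignment $\tau_m$ with countably many values, and realizations $X,Y$ of $\tau_m$ such that:*

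(a) *each $Z\in\{X,Y\}$ is a flow, and stops at its first visit to $K^Z$, or at $T$ if there is none;*

(b) *its stopping law $\nu^Z$ is that of the diffusion stopped in the same way;*

(c) *$\nu^X\ne\nu^Y$.*

The proof is in Appendix B. The idea is to give each particle two positions and one lifetime. Stopping a particle whose positions differ removes mass from different places in the two copies, and this displaces other particles by different amounts. When $n\ge2$, removing mass outside a region can also permute the particles inside it, which Lemma 4.3 forbids on the line. Alternating the two effects passes a discrepancy from one scale to the next. Infinitely many scales fit into finite time, so the discrepancy can start from zero.

**Remark 4.7.** With $g=-\operatorname{dist}(\cdot,K^Z)$, both barriers belong to the class $\mathcal G$ over which the stochastic problem of [SGPT26] is posed. On that class, the time assignment therefore determines neither the stopping law nor the expected cost. This does not contradict the variational analysis in [SGPT26], which assumes a $C^1$ assignment and a smooth stopping surface.

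## 5. Conclusion

Under Assumption 2.1, randomized lifetimes along characteristics reach every stopping law of the diffusion. On the line they parametrize these laws exactly. In higher dimensions they can fail to identify the stopping law, even for compact barriers and deterministic flows, while the hypotheses of Theorem 4.5 restore uniqueness among flows. Two questions for $n\ge2$ are not settled here: whether every clock is realized by a flow, and whether every $C^1$ assignment has a unique realization.

## Appendix A. List of Notations

| Symbol | Meaning |
|---|---|
| $\pi$, $\tau_m$, $\nu$ | Clock, time assignment, stopping law |
| $\rho_0$, $\rho^0$, $\rho^\nu$ | Initial, unstopped and alive densities |
| $P_t$ | Heat semigroup $e^{t\Delta}$ |
| $\mathbf m$ | Mass of, or integral over, the alive particles (§B.1) |
| $\gamma$ | Distribution of $(X,Y)$ under $\mathbf m$ |
| $\kappa^X,\kappa^Y$ | Densities removed by a cut |
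| $\Theta$, $\lambda$ | Duration of a step, ratio of successive scales |

## Appendix B. Proof of Theorem 4.6

After fixing terminology in §B.1, the proof has five parts.

**Part 1: Radial comparison (§B.2).** We locate the characteristics after an almost radial removal of mass.

**Part 2: Stirring (§B.3).** Removing balls outside a region permutes the region and puts a discrepancy into a standard form.

**Part 3: Renewal (§B.4).** One large removal spreads the discrepancy to a fixed fraction of the region and restores agreement around it.

**Part 4: The cascade (§B.5).** We iterate across scales, in the manner of Depauw's example [Dep03].

**Part 5: The limit (§B.6).** We let the smallest scale tend to zero and identify the barriers.

### B.1. Cuts, Steps and Units

Being integrable and Lipschitz, $\rho_0$ attains its maximum, say at $0$. Divide all masses by $\rho_0(0)$. This leaves scores unchanged and makes all densities at most $1$. In *units of scale* $\ell\le1$, lengths are divided by $\ell$, times by $\ell^2$, and masses by $\ell^n$. In these units,

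$$0\le1-\rho^0(t,x)\le C\ell(|x|+\sqrt t),\qquad|\nabla\rho^0|+|\nabla^2\rho^0|\le C\ell.\tag{B.1}$$

Each particle has two positions $X,Y$, and $Z$ denotes either. We write $\mathbf m$ for mass and integration over alive particles, and $\gamma$ for the distribution of $(X,Y)$ under $\mathbf m$.

A *cut* by $W\subset\mathbb R^{2n}$ stops the particles with $(X,Y)\in W$. It removes densities $\kappa^X,\kappa^Y$ of equal mass, and its *cost* is $\|\kappa^X-\kappa^Y\|_*$. Between cuts, each position follows the characteristics of its own density, by the grid construction. Thus

$$\rho^Z(t)=\rho^0(t)-\sum_{t_i<t}P_{t-t_i}\kappa_i^Z.\tag{B.2}$$

A *step* is a cut followed by a wait of length $\Theta$. Primes denote positions at its end. Let $1-e^Z$ be the density just before the cut. With time measured from the cut, $\rho^Z=P_t(1-\kappa^Z)-P_te^Z$. The step is *$\varepsilon$-flat* if, for both $Z$,

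$$\Theta^{-1}+\sup_{t\le\Theta,\ |x|\le1/\varepsilon}P_te^Z(x)+\int_0^\Theta\|\nabla P_te^Z\|_\infty\,dt\le\varepsilon.\tag{B.3}$$

### B.2. Radial Comparison

Let $\bar f$ be radial, with $0\le\bar f\le1$ and $\bar f=1$ off $B_R$. Put

$$\bar\rho=P_t\bar f,\qquad M(t,r)=\int_{B_r}\bar\rho(t),\qquad G_t(x)=\Big(\frac{M(t,|x|)}{|B_1|}\Big)^{1/n}\frac x{|x|}.$$

The characteristics of $\bar\rho$ preserve direction and enclosed mass, so they conserve $G_t$.

**Lemma B.1.** *Let $\phi\in C_c^\infty$ be constant near $0$. Let $R$ be large depending on $\phi$, put $\Lambda=\log R$, and let $\varepsilon\le1/(2R)$. Suppose $1-\kappa^Z=\bar f+h_0+h_1$ in an $\varepsilon$-flat step. Then, over the survivors,*

$$\mathbf m\,|\phi(Z')-\phi(G_0(Z))|\le\mathcal E(h_0)+C_\phi\Lambda^3\|h_1\|_1+C_{\phi,R}\,\varepsilon,$$

*where $\mathcal E$ is defined in (B.5) and $\mathcal E(0)=0$.*

*Suppose also that $\bar f=0$ on $B_R\setminus B_1$, $\int_{B_1}\bar f\ge0.9|B_1|$, $|h_0|\le1_{B_1}$ and $\int h_0=0$. Then:*

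(i) *if $\phi$ is constant on $B_2$, then $\mathcal E(h_0)\le C_\phi\Lambda^3R^{-1/2}$;*

(ii) *if $\operatorname{supp}\phi\subset\{1/5\le|x|^n\le4/5\}$, then $\mathcal E(h_0)\le C_\phi(\|h_0\|_*^{1/2}+\Lambda^3R^{-1/2})$.*

*Proof.* Constants may depend on $\phi$. Put $\chi=\phi\circ G_t$ and $\xi=\rho^Z-\bar\rho=P_t(h_0+h_1-e^Z)$. Since $\partial_t\chi=\nabla\log\bar\rho\cdot\nabla\chi$,

$$\rho^Z\big(\partial_t\chi-\nabla\log\rho^Z\cdot\nabla\chi\big)=\xi\,\partial_t\chi-\nabla\xi\cdot\nabla\chi.$$

Integrating along the paths gives

$$\mathbf m\,|\chi(\Theta,Z')-\chi(0,Z)|\le\int_0^\Theta\!\!\int\big(|\xi||\partial_t\chi|+|\nabla\xi||\nabla\chi|\big).$$

The function $\chi$ vanishes off $B_{2R}$, because $M(t,2R)\ge|B_R|$. Wherever its derivatives are nonzero, $c\le M\le C$, and hence $r=|x|\ge c$. There,

$$A:=|\nabla\chi|+\sqrt t\,|\partial_t\chi|\le C\Big(\frac1r+r^{n-1}\big(\bar\rho+\sqrt t\,|\nabla\bar\rho|\big)\Big)\le CR^{n-1}.\tag{B.4}$$

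Also $|\partial_t\chi|\le C_R\|\nabla\bar\rho\|_\infty\le C_R\min(t^{-1/2},t^{-(n+1)/2})$, which is integrable since $n\ge2$. By (B.3), the term $e^Z$ contributes at most $C_R\varepsilon$. Replacing $\chi(\Theta,\cdot)$ by $\phi$ costs at most $C_R\Theta^{-n/2}\le C_R\varepsilon$. What remains is at most $\mathcal E(h_0)+\mathcal E(h_1)$, where

$$\mathcal E(h)=\int_0^\infty t^{-1/2}\int A\,\big(|P_th|+\sqrt t\,|\nabla P_th|\big)\,dx\,dt.\tag{B.5}$$

*The term $h_1$.* Let $d=\min(r/2,\sqrt t/\Lambda)$. Splitting the heat kernel at distance $\Lambda\sqrt t$ shows that, for $|x-x'|\le d$,

$$(\bar\rho+\sqrt t\,|\nabla\bar\rho|)(t,x)\le C\Lambda\,\bar\rho(t,x')+Ce^{-\Lambda^2/8}.$$

By radial symmetry we may integrate this over the shell $r-d<|x'|<r$. Using $M\le C$ and $r\le2R$, we get $r^{n-1}d\,(\bar\rho+\sqrt t|\nabla\bar\rho|)\le C\Lambda$ on the support of $A$. Hence

$$A\le C\Lambda^2\big(|x|^{-1}+t^{-1/2}\big).\tag{B.6}$$

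It follows that, for every integrable $g\ge0$,

$$\int_0^\infty t^{-1/2}\int A\,P_{2t}g\,dx\,dt\le C\Lambda^3\|g\|_1.\tag{B.7}$$

To see this, split the time integral into three ranges:

- For $t\le R^{-2n}$, use (B.4).
- For $R^{-2n}\le t\le R^2$, use (B.6) and $\int|x|^{-1}P_{2t}g\le Ct^{-1/2}\|g\|_1$.
- For $t\ge R^2$, use $\int A\,dx\le C\Lambda^2R^{n-1}$ and $P_{2t}g\le Ct^{-n/2}\|g\|_1$.

Since $|P_th|+\sqrt t|\nabla P_th|\le CP_{2t}|h|$, we obtain $\mathcal E(h_1)\le C\Lambda^3\|h_1\|_1$.

*The term $h_0$.* Because $\int h_0=0$, for $t\ge1$ we have $|P_th_0|+\sqrt t|\nabla P_th_0|\le Ct^{-1/2}P_{2t}1_{B_1}$. By (B.7), the times $t\ge R$ contribute at most $C\Lambda^3R^{-1/2}$.

For $t\le R$, the exterior part $1_{B_R^c}$ of $\bar f$ contributes $O(e^{-cR})$ to $\bar\rho+\sqrt t|\nabla\bar\rho|$ on $B_{R/2}$. In case (i), this gives $M(t,R/2)<|B_2|$, so $A=0$ on $B_{R/2}$. The mass of $P_{2t}|h_0|$ outside that ball is $O(e^{-cR})$, and (B.4) finishes the proof.

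In case (ii), $|B_1|/5\le M\le4|B_1|/5$ on the support of $A$. The upper bound and $\int_{B_1}\bar f\ge0.9|B_1|$ force $r\le C\sqrt{1+t}<R/2$. On $B_{R/2}$ we have $\bar\rho+\sqrt t|\nabla\bar\rho|\le C(1+t)^{-n/2}$, so the lower bound forces $r\ge c\sqrt{1+t}$. Thus $A\le C(1+t)^{-1/2}$ by (B.4). Finally,

$$\|P_th_0\|_1+\sqrt t\,\|\nabla P_th_0\|_1\le C\min(1,\|h_0\|_*t^{-1/2})\le C\|h_0\|_*^{1/2}t^{-1/4},$$

and $t^{-3/4}(1+t)^{-1/2}$ is integrable. ∎

### B.3. Stirring

Let $B$ be the ball with centre $z$ and radius $r$. The map $G_0$ for $\bar f=1_{B^c}$, taken about $z$, is

$$\Phi_B(x)=z+\big(1-r^n/|x-z|^n\big)^{1/n}(x-z).$$

It is a volume-preserving diffeomorphism from $\mathbb R^n\setminus\bar B$ onto $\mathbb R^n\setminus\{z\}$, and it inverts the ink-drop map of [LJ+12]. A *word* is a finite sequence of balls $B^1,\dots,B^N$, and its map is $\Phi_{B^N}\circ\dots\circ\Phi_{B^1}$. Empty balls are allowed, with $\Phi_\emptyset=\mathrm{id}$. The use of harmonic gradients to steer particles comes from [GH10].

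**Lemma B.2.** *Let $Q_1,\dots,Q_I$ be the cubes of a grid of mesh $\eta$ that lie in $B_1$, and let $\varsigma$ be a permutation. Some word map is defined on $\bar B_1$ and, outside a set of measure at most $\eta$, is within $\eta$ of the map translating each $Q_i$ onto $Q_{\varsigma(i)}$.*

*Proof.* Call a continuous map on an open set *attainable* if it is a uniform limit of word maps on each compact subset. Attainability is preserved by composition and by locally uniform limits.

*Harmonic flows.* Let $H$ be a harmonic polynomial. Suppose the trajectories of $\nabla H$ from a compact set stay in $B_L$ up to time one. On $B_{2L}$ we can write

$$\nabla H(x)=-\int_{|z|=3L}\frac{x-z}{|x-z|^n}\,g(z)\,dS(z)\quad\text{with smooth }g>0.$$

Indeed, a spherical harmonic of positive degree produces a nonzero multiple of the gradient of its solid harmonic. Adding a constant to $g$ changes nothing.

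Approximate the integral by a Riemann sum $V$ with nodes $z_i$ and weights $g_i>0$. The word with centres $z_i$ and radii $(ng_i/k)^{1/n}$ has map $\mathrm{id}+V/k+O(k^{-2})$ on $B_{2L}$. By Euler's scheme, its $k$-th iterate tends to the time-one map of $V$. So the time-one map of $\nabla H$ is attainable.

*Shears.* In particular, $S_k=\operatorname{diag}(k,k^{-1},1,\dots,1)$ and its inverse are attainable. For a real polynomial $f=F'$, take $H=\operatorname{Im}F((x_1+ix_2)/k)$. In the coordinates $y=S_k^{-1}x$, its gradient flow is

$$\dot y_1=k^{-2}\operatorname{Im}f(y_1+ik^{-2}y_2),\qquad\dot y_2=\operatorname{Re}f(y_1+ik^{-2}y_2).$$

Letting $k\to\infty$, the shear $y_2\mapsto y_2+f(y_1)$ is attainable. The same then holds for every continuous $f$ and every ordered pair of distinct coordinates.

*Permutations.* Identify the cube centres with points of $\mathbb Z^n$. Any list of $I$ distinct lattice points can be sent to $(e_2,2e_2,\dots,Ie_2)$ by integer shears, as follows. Linear shears make the first coordinates distinct. Shears depending on the first coordinate then set all the others. A shear depending on the second coordinate finally sets the first to zero.

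Hence $\varsigma$ is a composition of integer shears. Extend their profiles continuously, keeping them constant on nearly all of the unit interval centred at each integer. The composition then translates slightly shrunken cubes as required. ∎

Fix functions $\phi_1,\phi_2,\ldots\in C_c^\infty$ that are constant on $B_{1/2}$ and $L^1$-dense among integrable functions constant on $B_{1/2}$. We shall propagate two conditions:

**(H1)** $\ \mathbf m\{X,Y\in B_{1/2},\ |X-Y|\ge\delta\}\ge\theta_0|B_1|$.

**(H2)** $\ \mathbf m\,|\phi_k(X)-\phi_k(Y)|\le1/q$ for all $k\le q$.

On $B_1\times B_1$, define

$$\gamma_\theta(dx,dy)=(1-\theta)\,dx\,\delta_x(dy)+\theta\,|B_1|^{-1}dx\,dy.$$

A configuration is *$\alpha$-mixed* if $\gamma|_{B_1\times B_1}$ is within bounded-Lipschitz distance $\alpha$ of some $\gamma_\theta$ with $\theta\in[\theta_0,1/4]$. To *run* a word is to perform the steps with cuts $B^i\times B^i$ in order.

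**Lemma B.3.** *Given $\theta_0,\delta,\alpha>0$, there are an integer $q$ and finitely many words of a common length $N$ with the following property. If (H1) and (H2) hold, then running one of these words with $(1/q)$-flat steps produces an $\alpha$-mixed configuration.*

*Proof.* Fix a small $\eta<\delta/\sqrt n$. Take one word from Lemma B.2 for each permutation, padded with empty balls to a common length. Suppose the claim fails along configurations with $q\to\infty$. All densities are at most $1$, so (H2) implies

$$\mathbf m\,|\phi(X)-\phi(Y)|\to0\quad\text{for every }\phi\in L^1\text{ constant on }B_{1/2}.\tag{B.8}$$

Along a subsequence, $\gamma\to\gamma_\infty$ vaguely. By flatness and (B.8), $\gamma_\infty$ has Lebesgue marginals and is carried by the diagonal outside $B_{1/2}\times B_{1/2}$.

Let $B$ be the first ball of one of the words. It misses $\bar B_1$, so (B.8) with $\phi=1_B$ gives $\|\kappa^Z-1_B\|_1\to0$. Apply Lemma B.1 about the centre of $B$, with $h_0=0$ and $R$ fixed. With the convention $\phi\circ\Phi_B=0$ on $B$, we get

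$$\mathbf m\,|\phi(Z')-\phi(\Phi_B(Z))|\to0.$$

This holds first for test functions vanishing near the centre, and then for all $\phi\in L^1$ by density. So (B.8) holds after the step, with $B_{1/2}$ replaced by its image. The next ball misses that image, and the argument repeats.

Testing with products $\phi(x)\tilde\phi(y)$ shows that the final distribution tends to $(\Psi\times\Psi)_\#\gamma_\infty$, where $\Psi$ is the word map. The restrictions to $B_1\times B_1$ converge too, since the boundary is null.

Let $z_i$ be the centre of $Q_i$ and put $\gamma_{ij}=\gamma_\infty(Q_i\times Q_j)$. The restricted limit is within $O(\eta)$ of

$$\Gamma_\varsigma=\sum_{i,j}\gamma_{ij}\,\delta_{(z_{\varsigma(i)},z_{\varsigma(j)})}.$$

Put $\theta=|B_1|^{-1}\sum_{i\ne j}\gamma_{ij}$. Then $\theta\ge\theta_0$ by (H1), and $\theta\le2^{-n}\le1/4$.

Choose $\varsigma$ uniformly at random, and let $\psi$ be $1$-Lipschitz with $|\psi|\le1$. The mean of $\int\psi\,d\Gamma_\varsigma$ is $\int\psi\,d\gamma_\theta+O(\eta)$. Its variance is $O(\eta^n)$. Indeed, the rows and columns of $(\gamma_{ij})$ sum to at most $\eta^n$, so pairs of terms sharing an index have total weight $O(\eta^n)$. All other pairs have covariance $O(1/I)$.

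Apply Chebyshev's inequality on a finite net of such $\psi$. If $\eta$ is small, depending only on $n,\alpha,\delta$, some $\varsigma$ brings the restricted limit within $\alpha/2$ of $\gamma_\theta$. This is a contradiction. ∎

### B.4. Renewal

Put $V=(B_1\times B_1)\setminus\{|x|^n<1/3,\ |y|^n>2/3\}$. The *renewal step* uses the cut $\{|x|<R\}\setminus V$.

**Lemma B.4.** *There is $c_n\in(0,1]$ with the following property. For $\lambda\ge16$, set $\theta_0=\lambda^{-n}/5$ and $\delta=c_n\theta_0/\lambda$. Let $\alpha$ be small, depending only on $n$ and $\lambda$. Given $q$ and $D\ge1$, let $R$ be large and then $\varepsilon$ small. Suppose the configuration is $\alpha$-mixed, and that*

$$|X-Y|\le DR^{-n}\quad\text{unless }X,Y\in B_{3R/4}\text{ or }X,Y\notin B_{2R}.\tag{B.9}$$

*Then an $\varepsilon$-flat renewal step removes mass only in $B_{2R}$ and has cost at most $C_nD$. At its end, (H1) and (H2) hold in units $\lambda$ times larger.*

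*Proof.* Let $f^Z$ and $g^Z$ be the marginal densities of $\gamma$ restricted to $V$ and to $\{|x|<R\}$, respectively. Then $\kappa^Z=g^Z-f^Z$. With $d=DR^{-n}$, (B.9) and flatness give

$$(1-\varepsilon)1_{B_{R-d}}\le g^Z\le1_{B_{R+d}}.$$

For $\varepsilon\le R^{-n-1}$, the function $h_1=1_{B_R}-g^Z$ therefore satisfies $\|h_1\|_1\le C_nD/R$. The support claim follows, and the cost is at most $2R\|g^X-g^Y\|_1+2|B_1|\le C_nD$.

Let $\bar f^Z$ be the angular average of $f^Z$. We apply Lemma B.1 with $\bar f=\bar f^Z+1_{B_R^c}$ and $h_0=f^Z-\bar f^Z$, and write $G_0^Z$ for the corresponding map. Since $\gamma_\theta(V)=(1-\theta/9)|B_1|$, its mass hypothesis holds for small $\alpha$.

*Proof of (H2).* Take $\phi=\phi_k(\cdot/\lambda)$ with $k\le q$. It is constant on $B_2$. The densities $f^X$ and $f^Y$ have equal mass, so $\phi\circ G_0^X=\phi\circ G_0^Y=:\chi_0$. This function is $C_\phi R^{n-1}$-Lipschitz, constant on $B_R$, and zero for $|x|^n\ge R^n+C_\phi$.

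By (B.9), $|\chi_0(X)-\chi_0(Y)|\le C_\phi D/R$, and the difference vanishes outside a set of bounded mass. Lemma B.1(i) gives

$$\mathbf m\,|\phi(X')-\phi(Y')|\le C_\phi\Lambda^3\big(R^{-1/2}+D/R\big)+C_{\phi,R}\,\varepsilon\le1/q.$$

*Proof of (H1).* Fix a smooth $\phi$, supported in $\{1/5\le|x|^n\le4/5\}$ and equal to $|x|^n$ on $\{1/4\le|x|^n\le3/4\}$. Consider first $\gamma_\theta$ itself. Then $f^X=1-\theta/3$ on $\{|x|^n<1/3\}$ and $f^Y=1-\theta/3$ on $\{2/3<|x|^n<1\}$. Both equal $1$ elsewhere in $B_1$. Hence

$$\phi(G_0^X(x))=|x|^n-\theta/9,\qquad\phi(G_0^Y(x))=|x|^n\qquad\text{for }1/3<|x|^n<2/3.$$

The diagonal over this annulus lies in $V$ and has mass $(1-\theta)|B_1|/3\ge|B_1|/4$.

Now consider $\alpha$-mixed configurations. The set $\partial V$ is null for every $\gamma_\theta$. So, as $\alpha\to0$, the maps $G_0^Z$ approach these model maps uniformly on $B_1$, and $\|h_0\|_*\to0$, uniformly in $\theta$.

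By Lemma B.1(ii) and Markov's inequality, we may fix $\alpha$, depending only on $n$ and $\theta_0$, so that the following holds for large $R$ and small $\varepsilon$. Particles of mass at least $|B_1|/5$ satisfy

$$\phi(X')>0,\qquad\phi(Y')-\phi(X')\ge\theta_0/10.$$

For these particles, $X',Y'\in B_1$ and $|X'-Y'|\ge c_n\theta_0$. In the larger units, this gives (H1). ∎

The next lemma supplies (B.9).

**Lemma B.5.** *There is $\beta=\beta_n>0$ with the following property. Let $R\ge8$. Suppose $X_0,Y_0\sim\mu_0$ coincide unless both lie in $B_1$. Suppose the cuts before time $t_*$ removed mass only in $B_{R/8}$, with total mass at most $\beta R^n$ and total cost at most $D$. If $\ell$ is small, depending on $R$ and an upper bound for $t_*$, then (B.9) holds at time $t_*$ with $C_nD$ in place of $D$.*

*Proof.* Let $\|\cdot\|$ be the supremum over $\mathcal A=\{R/4\le|x|\le4R\}$, and integrate in time over $[0,t_*]$. At distance at least $R/8$, the $k$-th derivatives of the heat kernel are at most $C(R^2+t)^{-(n+k)/2}$. For small $\beta$ and $\ell$, (B.1) and (B.2) give $\rho^Z\ge1/2$ on $\mathcal A$, together with

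$$\|\nabla\rho^Z\|\le C_n\beta/R,\qquad\int\|\nabla^k\rho^Z\|\,dt\le C_n\beta R^{2-k}\quad(k=1,2),$$

$$\|\rho^X-\rho^Y\|\le C_nDR^{-n-1},\qquad\int\|\nabla(\rho^X-\rho^Y)\|\,dt\le C_nDR^{-n}.$$

For small $\beta$, the velocities $v^Z=-\nabla\log\rho^Z$ thus satisfy

$$\int\|v^Z\|\,dt\le R/8,\qquad\int\|\nabla v^Z\|\,dt\le1,\qquad\int\|v^X-v^Y\|\,dt\le C_nDR^{-n}.$$

A path travels at most $R/8$ inside $\mathcal A$. So paths starting in $B_{R/2}$ stay in $B_{3R/4}$, and paths starting outside $B_{3R}$ stay outside $B_{2R}$. Every other pair has a common starting point and stays in the ball of radius $R/8$ about it, which lies in $\mathcal A$. Gronwall's inequality concludes. ∎

### B.5. The Cascade

A *cycle* runs a word supplied by Lemma B.3 and then performs the renewal step. At its start we require (H1), (H2) and:

**(H3)** The earlier cuts removed mass only in $B_{R/8}$, with total mass at most $\beta R^n/2$ and total cost at most $D$.

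Choose the parameters in the following order.

1. Take $\lambda\ge16$ large, depending only on $n$. Take $\theta_0,\delta,\alpha$ from Lemma B.4.
2. Take the words, $N$ and $q$ from Lemma B.3. Let $D\ge1$ bound $\sum_i|B^i|\operatorname{diam}B^i$ for each word. This bounds the cost of running it.
3. Take $R$ large and then $\varepsilon\le1/q$ small, as Lemma B.4 requires for the constant $2C_nD$, with $C_n$ from Lemma B.5. Require also that each word lies in $B_{R/8}$ and has total volume at most $\beta R^n/2$.
4. Take $\Theta$ large, and finally $\ell_0$ small.

For $j\ge0$, cycle $j$ works in units of scale $\ell_j=\lambda^{-j}\ell_0$. In the original time it occupies $[s_{j+1},s_j]$, where

$$s_j=(N+1)\Theta\sum_{i\ge j}\ell_i^2.$$

Cycles are thus performed in decreasing order of $j$. We take $\ell_0$ small enough that $s_0<T$. In the units of a cycle, the time elapsed since $0$ is at most $2(N+1)\Theta$.

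*All steps are $\varepsilon$-flat.* At any cut, the earlier cuts have total mass at most $\beta R^n$ and are at least $\Theta/\lambda^2$ old. Their contribution to (B.3) is at most $CR^n(\Theta/\lambda^2)^{-(n-1)/2}$, which is small for large $\Theta$. By (B.1), the contribution of $1-\rho^0$ tends to zero with $\ell_0$.

*The conditions propagate.* After the word, the configuration is $\alpha$-mixed, the total mass removed is at most $\beta R^n$, and the total cost is at most $2D$. Lemmas B.5 and B.4 then give (H1) and (H2) for the next cycle.

After renewal, all removed mass lies in $B_{2R}$. Its total is at most $\beta R^n+|B_{2R}|$, and the total cost is at most $C_n'D$, where $C_n'$ depends only on $n$. The change of units divides lengths, masses and costs by $\lambda$, $\lambda^n$ and $\lambda^{n+1}$. For $\lambda$ large, depending only on $n$, (H3) is restored.

*The cascade can start at any large $J$.* In units $\ell_J$, let $X_0,Y_0\sim\mu_0$ be equal outside $B_{1/4}$ and conditionally independent inside it. Make no cuts before $s_{J+1}$. Until then equal positions stay equal, and by (B.1) the others move by $o(1)$ as $J\to\infty$. So (H2) and (H3) hold. Condition (H1) holds because $\theta_0\le16^{-n}$ and $\delta\le1/100$.

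Perform cycles $J,J-1,\dots,0$ and stop the survivors at $T$. This gives realizations $(X^J,\zeta^J)$ and $(Y^J,\zeta^J)$ with a common lifetime. By (H1) at time $s_0$, in the original units,

$$\mathbb P\big(|X^J_{s_0}-Y^J_{s_0}|\ge c\big)\ge c,\tag{B.10}$$

with $c>0$ independent of $J$.

### B.6. Passage to the Limit

At each cut time $t_i$ only finitely many cuts are possible. Pass to a diagonal subsequence along which each is eventually a fixed set $W_i$. By Lemma 3.4, we may also assume that $(X^J,Y^J,\zeta^J)\to(X,Y,\zeta)$ in law, where $(X,\zeta)$ and $(Y,\zeta)$ are realizations. We have $X_0=Y_0$, and (B.10) persists. Since $\mathbb P(\zeta^J<s_j)\le C\ell_j^n$, we also have $\zeta>0$ a.s.

The cut times are isolated. Each $\partial W_i$ lies in finitely many sets on which one of the two positions belongs to a sphere. By Lemma 3.3(b), it is null on $\{\zeta\ge t_i\}$. The portmanteau theorem therefore shows that $\zeta$ is the first $t_i$ with $(X_{t_i},Y_{t_i})\in W_i$, or $T$ if there is none.

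Let $K^Z$ be the support of $\nu^Z|_{\{t<T\}}$. Cycle $j$ removes mass only in $B_{2R\ell_j}$. Hence $K^Z$ is compact and, apart from the point $(0,0)$, lies over the cut times. By (4), $\rho^Z$ is smooth off $K^Z$. It is positive near each $(0,x)$ with $x\ne0$. It is also smooth and positive between consecutive cuts, up to and including the later cut time.

*Both realizations are flows.* Fix $x\ne0$. For a short time, particles starting near $x$ avoid $K^Z$ and follow the unique classical solutions of (1), for both choices of $Z$. Suppose this description holds near $x$ up to a cut time $t_i$. The two position maps at time $t_i$ are then local diffeomorphisms.

Discard the null set of starting points sent to $\partial W_i$. Every other point has a neighbourhood $U$ that is either entirely stopped at $t_i$ or entirely spared. In the second case, backward uniqueness for (1) shows that no particle from outside $U$ arrives in the open set $Z_{t_i}(U)$. So no mass is removed there, and $\{t_i\}\times Z_{t_i}(U)$ misses $K^Z$.

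The velocity is then smooth across time $t_i$ on that set, and the paths continue as classical solutions. The starting points whose solutions reach the next cut time, or $T$, form an open set. It has full measure in $U$, because the paths of the realization exist.

Only finitely many cuts follow any positive time. By induction, $X$ and $Y$ are flows, $\zeta=\tau_m(X_0)$ for one countably-valued Borel function $\tau_m$, and $Z$ avoids $K^Z$ before $\zeta$. This proves (a).

*The stopping laws differ.* If $\nu^X=\nu^Y$, the densities agree by (4). Then $X$ and $Y$ are classical solutions of the same equation from the same point, which contradicts (B.10). This proves (c).

*They are hitting laws.* By Theorem 4.1, some randomized stopping time $\tau$ of the diffusion has stopping law $\nu^Z$. On $\{\tau<T\}$ we have $(\tau,x_\tau)\in K^Z$. By (5), the law of $x_{t_i}$ on $\{\tau>t_i\}$ equals that of $Z_{t_i}$ on $\{\zeta>t_i\}$, so it gives no mass to the slice of $K^Z$ at $t_i$. Also $x_0\ne0$ a.s. Hence $\tau$ is the first hitting time of $K^Z$, capped at $T$. This proves (b). ∎
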